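# A SHARP SMOOTHNESS THRESHOLD FOR THE ERROR DISTRIBUTION IN CENSORED REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

Let $Y=m(X)+\sigma(X)\varepsilon$ be observed under right censoring, with $\varepsilon$ independent of $X\in[0,1]^d$. For $d=1$, with smooth $m$ and $\sigma$ and smooth censoring, Van Keilegom and Akritas (1999) obtained an i.i.d. representation for an estimator of the distribution of $\varepsilon$. We determine how much smoothness such a representation requires. Let $m$ and $\sigma$ be Hölder of order $s$ and the conditional censoring distribution Hölder of order $r$, where $r=0$ means no regularity. We assume a design density bounded above and below, follow-up conditions like theirs, and an error density with two continuous derivatives (one if $s>d/2$) that decay polynomially in the left tail. If $s+\min(r,s)>d/2$, a new estimator has their representation, with the same influence function, up to a fixed point before the end of follow-up. If $s+\min(r,s)<d/2$ and the constants defining the model are large enough, no estimator is uniformly root-$n$ consistent. For such models with $r>0$, the representation is attainable uniformly if and only if $s+\min(r,s)>d/2$. The critical order is thus $d/4$ under smooth censoring and $d/2$ under arbitrary censoring.

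*AMS subject classifications.* Primary 62G05, 62N01; secondary 62C20, 62G20, 62G30.

*Key words and phrases.* Asymptotic representation, Hölder class, location-scale model, minimax lower bound, residual distribution, right censoring, weak convergence.

## 1. Introduction

Suppose that a possibly transformed lifetime $Y$ depends on a covariate $X\in[0,1]^d$ through

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$ and has distribution function $F_e$. A censoring time $C\in(-\infty,\infty]$ is independent of $Y$ given $X$. The data are $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Z,\Delta)$, with $Z=Y\wedge C$ and $\Delta=I(Y\le C)$.

Under (1.1), all conditional distributions of $Y$ are affine images of $F_e$. Subjects with long follow-up therefore carry information on the upper tail at every covariate value. Van Keilegom and Akritas (1999), referred to below as VKA, built a method on this fact. Their main result, Theorem 3.1, states that the Kaplan–Meier estimator of $F_e$ based on nonparametric residuals differs from $F_e$ by an average of i.i.d. terms, up to $o_P(n^{-1/2})$. It requires a scalar covariate and two derivatives of $m$, $\sigma$ and the design density. It also requires the conditional law of $Z$ to be twice differentiable in each argument. This excludes a fixed end of study, as well as follow-up rules that change abruptly with the covariate.

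Later work on the censored model includes Heuchenne and Van Keilegom (2010), on location functionals, and Chown, Heuchenne and Van Keilegom (2020), on a cured fraction. The latter authors again take a scalar covariate and smooth censoring. Without censoring, Akritas and Van Keilegom (2001) treated $d=1$. Müller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010) treated several covariates, the former with constant scale and Hölder order above $3d/2$. We know of no published result that identifies the smoothness needed in the censored model.

Let $s$ be the Hölder order of $m$ and $\sigma$, and $r\ge0$ that of the conditional censoring distribution. Under the conditions on design, follow-up and error density listed in Section 2, we construct an estimator with exactly the representation of VKA whenever

$$s+\min(r,s)>d/2. \tag{1.2}$$

In particular, if $s>d/2$, the censoring distribution may have atoms and may be merely measurable in $x$. For $d=1$, any $s>1/2$ will do. We also show that (1.2) cannot be relaxed, even for a uniform design, a constant scale and infinitely smooth errors.

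The role of $r$ has a simple explanation. To first order, the hazard of the residuals at level $t$ is distorted by the mean error of the fitted location and scale *among the subjects at risk at $t$*. If this mean did not depend on $t$, standardizing the estimator would remove it. But censoring changes the composition of the risk set, and rough censoring can select on features of $m$ too fine to be estimated.

Our estimator evaluates one residual Nelson–Aalen estimator at a few slightly shifted and rescaled arguments. It combines the results with signed weights that depend on $t$. The weights cancel the low-order moments, within the risk sets, of an index that measures the fitting error. The index uses only the part of the distribution that is observable at every $x$, so the transfer of tail information is preserved.

Several ingredients come from earlier work.

- Conditions on the sum of two smoothness orders, and lower bounds that perturb two nuisance functions with common random signs, are due to Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). They studied missing-data means and related functionals.
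- The value $d/4$ is familiar from variance estimation; see Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).
- We use undersmoothed fits from separate subsamples, as in Newey and Robins (2018), and a recursive form of the inverse Gram matrix expansion of Liu, Mukherjee, Newey and Robins (2017).
- Local polynomial fitting of hazards appears in Li and Doss (1995). Perturbing an error on purpose in order to extrapolate it away is reminiscent of Cook and Stefanski (1994).

Section 2 contains the assumptions and the estimator, and Section 3 the main results. Auxiliary results are stated in Section 4 and used in Section 5 to prove the theorems. They are proved in Appendices A and B.

## 2. Definitions and assumptions

Write $S_e=1-F_e$, and let $\Lambda$ and $\lambda$ be the cumulative hazard and hazard rate of $\varepsilon$. With $E=(Z-m(X))/\sigma(X)$, put

$$\bar G(y\mid x)=P(C\ge y\mid X=x),\quad \bar H(t\mid x)=P(E\ge t\mid X=x),\quad \bar H(t)=P(E\ge t).$$

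Expectation is denoted by $\mathbb E$. Let $e(t)=(1,t)^\top$, and for $u\in\mathbb R^2$ with $u_2>-1$ define

$$A_ut=t+e(t)^\top u,\qquad \Lambda_u=\Lambda\circ A_u,\qquad \lambda_u=(1+u_2)\,\lambda\circ A_u .$$

The gradient of $u\mapsto\lambda_u(t)$ at zero is $\dot\lambda(t)=(\lambda'(t),(t\lambda(t))')^\top$.

As in VKA, location and scale are identified by a score function. Let $J\ge0$ be Lipschitz, integrate to one and vanish outside $[\pi_0,\pi_1]\subset(0,1)$. We require

$$\int_0^1F_e^{-1}(p)J(p)\,dp=0,\qquad \int_0^1F_e^{-1}(p)^2J(p)\,dp=1. \tag{2.1}$$

We need these functionals also for estimates that are not monotone. For a right-continuous function $\Gamma$, let $F_\Gamma=1-e^{-\Gamma}$ and $t_1=\inf\{t:F_\Gamma(t)\ge\pi_1\}$. With $\mathcal J(p)=\int_{-\infty}^pJ$, set

$$I_i(\Gamma)=t_1^i-\int_{-\infty}^{t_1}it^{i-1}\mathcal J(F_\Gamma(t))\,dt\quad(i=1,2),\qquad \mathcal T(\Gamma)(t)=I_1+(I_2-I_1^2)^{1/2}t .$$

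If $F_\Gamma$ is a distribution function, integration by parts gives $I_i=\int(F_\Gamma^{-1})^iJ$. So (2.1) says that $\mathcal T(\Lambda)$ is the identity map. A change of variable shows that, for increasing affine $A$,

$$\mathcal T(\Gamma\circ A^{-1})=A\circ\mathcal T(\Gamma). \tag{2.2}$$

Define also

$$\kappa_\Gamma(t)=J(F_\Gamma(t))\,(1-F_\Gamma(t))\,e(t),\qquad \kappa=\kappa_\Lambda,\qquad \psi(t)=\int_t^\infty\kappa .$$

The representation is built from the martingale $M(t)=I(E\le t,\Delta=1)-\Lambda(t\wedge E)$:

$$\xi(y)=\int_{-\infty}^y\frac{dM(t)}{\bar H(t)},\qquad \eta=\int\frac{\psi(t)\,dM(t)}{\bar H(t\mid X)},\qquad \gamma(y\mid x)=\int_{-\infty}^y\frac{\bar H(t\mid x)}{\bar H(t)}\dot\lambda(t)\,dt,$$

$$\varphi(X,Z,\Delta,y)=S_e(y)\{\xi(y)-\gamma(y\mid X)^\top\eta\}. \tag{2.3}$$

A subscript $i$ on $M$, $\xi$ or $\eta$ refers to the $i$th observation.

*Assumptions.* The Hölder norm of order $a>0$ bounds the derivatives of order at most $\lceil a\rceil-1$, together with the Hölder constants of exponent $a-\lceil a\rceil+1$ of the highest ones. Fix $s>0$ and $r\ge0$, and put

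$$\bar r=\min(r,s),\qquad k=1\ \text{ if } s>d/2,\qquad k=2\ \text{ otherwise}.$$

Fix also constants $B\ge1$, $T_0\le T$ and $\nu>1+2\bar r$, and a concave, strictly increasing function $\varpi$ with $\varpi(0+)=0$. Let $w(t)=(1+|t|)^{-\nu}$.

(A1) $X$ has a density between $1/B$ and $B$ on $[0,1]^d$.

(A2) (i) The Hölder norms of order $s$ of $m$ and $\sigma$ are at most $B$, and $\sigma\ge1/B$.

(ii) If $r>0$, the Hölder norm of order $r$ of $(y,x)\mapsto\bar G(y\mid x)$ on $\mathbb R\times[0,1]^d$ is at most $B$. If $r=0$, nothing is required.

(A3) (i) $F_e(T_0)\ge\pi_1+1/B$, and $\bar H(T_0+1/B\mid x)\ge1/B$ for all $x$.

(ii) $\bar H(T+1/B)\ge1/B$.

(A4) On $(-\infty,T+1/B]$ the hazard rate exists, has $k$ derivatives and satisfies

$$|\lambda^{(i)}(t)|\le B(1+|t|)^{-i}w(t)\quad(0\le i\le k),\qquad |\lambda^{(k)}(t)-\lambda^{(k)}(t')|\le B\varpi(|t-t'|).$$

Let $\mathcal P$ be the class of laws satisfying (1.1), (2.1) and (A1)–(A4). A statement involving $O_P$ or $o_P$ holds *uniformly* if it holds along every sequence $P_n\in\mathcal P$.

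Assumption (A3)(ii) involves only the pooled distribution. Between $T_0$ and $T$, whole regions of the covariate space may have nobody at risk. The normal, logistic and extreme value laws satisfy (A4) for every $\nu$, with a suitable $B$.

*The estimator.* A $b$-cell is a cube in the partition of $[0,1]^d$ into cubes of side $b$. All sides below are powers of $1/2$, so the partitions are nested. "Polynomial" in $x$ means of degree at most $\ell=\lceil s\rceil-1$. Assume (1.2) and let

$$\rho=n^{-1/(2k+2)},\qquad g\asymp(\log n/n)^{1/(2s+d)},\qquad g_0=1,\qquad g\le g_l\asymp g^{\,1-(1-1/s)_+^l}\quad(l\ge1).$$

Since $s/(2s+d)>1/(2k+2)$, we can fix $L_0\ge1$ such that $\delta_n:=g_{L_0}^s=o(\rho)$. Next let $h\asymp n^{-q}$, where

$$\max\{1/(2s+2\bar r),\,1/(2s+d)\}<q<1/d,$$

and fix an integer $L>1/(1-qd)$. With $\tau_n=\log n/(nh^d)$, we have

$$\rho^{k+1}=n^{-1/2},\qquad h=o(g),\qquad h^{s+\bar r}+\delta_n^{k+1}=o(n^{-1/2}),\qquad \tau_n^L=o(n^{-1}). \tag{2.4}$$

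Split the sample into $K_0=L_0+kL+4$ groups of size $n_0=\lfloor n/K_0\rfloor$. Each group is used once in Steps 1–5. If a step is not well defined, set the final estimator to zero.

**Step 1 (pilot fit).** Fix interior nodes of the unit cube at which polynomial interpolation is uniquely solvable, and carry them affinely to each cell. Start from $m_0=0$ and $\sigma_0=1$. For $l=1,\dots,L_0$, take a new group. For each node $x$ of each $g_l$-cell, let $\Gamma$ be the Nelson–Aalen estimator based on the censored residuals $(Z_i-m_{l-1}(X_i))/\sigma_{l-1}(X_i)$ with $X_i$ in the $g$-cell containing $x$. Define $m_l(x)$ and $\sigma_l(x)$ by

$$m_l(x)+\sigma_l(x)t=m_{l-1}(x)+\sigma_{l-1}(x)\,\mathcal T(\Gamma)(t),$$

and interpolate on each $g_l$-cell. Call the last fit $(m^\circ,\sigma^\circ)$, and put $E^\circ=(Z-m^\circ(X))/\sigma^\circ(X)$.

**Step 2 (pilot hazard and Gram matrices).** Let $\Lambda^\circ$ be the Nelson–Aalen estimator based on the $(E_i^\circ,\Delta_i)$ of a new group, and let $\kappa^\circ=\kappa_{\Lambda^\circ}$. For $x$ in an $h$-cell $Q$, let $p(x)$ be the vector of monomials in the coordinates that map $Q$ onto the unit cube. Any group defines

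$$\hat\Sigma_Q(t)=\frac1{n_0h^d}\sum_{X_i\in Q}p(X_i)p(X_i)^\top I(E_i^\circ\ge t),\qquad \hat N_Q(t)=\frac1{n_0h^d}\sum_{X_i\in Q}p(X_i)I(E_i^\circ\le t,\Delta_i=1).$$

Let $\Omega_Q(t)$ be the Moore–Penrose inverse of $\hat\Sigma_Q(t)$, computed from a new group.

**Step 3 (local hazards).** Take $L$ new groups, with statistics $\hat\Sigma_{Q,l}$ and $\hat N_{Q,l}$. Define functions vanishing at $-\infty$ by $\hat\beta_{Q,0}=0$ and

$$d\hat\beta_{Q,l}=d\hat\beta_{Q,l-1}+\Omega_Q\,\{d\hat N_{Q,l}-\hat\Sigma_{Q,l}\,d\hat\beta_{Q,l-1}\},\qquad l=1,\dots,L. \tag{2.5}$$

Put $\tilde\Lambda^{(1)}(t\mid x)=p(x)^\top\hat\beta_{Q,L}(t)$ for $x\in Q$. If $k=2$, compute a second copy $\tilde\Lambda^{(2)}$ from $L$ further groups.

**Step 4 (weights).** Let $z_0=0,z_1,\dots$ list the pairs of nonnegative integers with sum at most $k$. Multi-indices $\alpha$ range over the same set. Write $A_j=A_{\rho z_j}$ and

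$$\tilde v_j^{(i)}(x)=\int\kappa^\circ(t)\{\tilde\Lambda^{(i)}(A_jt\mid x)-\Lambda^\circ(t)\}\,dt\in\mathbb R^2 .$$

Let $\tilde v_j^{[\alpha]}$ be the monomial $v^\alpha$, with its first factor taken from $\tilde v_j^{(1)}$ and its second, if any, from $\tilde v_j^{(2)}$. In a new group, let $\hat\mu_{j\alpha}(t)$ be the average of $\tilde v_j^{[\alpha]}(X_i)$ over the subjects with $E_i^\circ\ge A_jt$. If there are none, let it be $I(\alpha=0)$. With rows $\alpha$ and columns $j$, form

$$\hat{\mathbf M}(t)=\big(\rho^{-|\alpha|}\hat\mu_{j\alpha}(t)\big),\qquad \mathbf M_0=(z_j^\alpha).$$

The matrix $\mathbf M_0$ is invertible, because a polynomial of degree at most $k$ that vanishes at all $z_j$ is zero. Also $\mathbf M_0\iota=\iota$ for $\iota=(1,0,\dots,0)^\top$. Let

$$\mathcal G=\{t:\|\mathbf M_0^{-1}\hat{\mathbf M}(t)-\mathrm{Id}\|\le1/2\},$$

and put $\hat a(t)=\hat{\mathbf M}(t)^{-1}\iota$ on $\mathcal G$ and $\hat a(t)=\iota$ elsewhere.

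**Step 5 (combination).** Let $\Lambda_n$ be the Nelson–Aalen estimator based on the $(E_i^\circ,\Delta_i)$ of the last group. Define

$$\Lambda^*(y)=\sum_j\int_{-\infty}^y\hat a_j(t)\,d\Lambda_n(A_jt),\qquad \hat Ay=\mathcal T(\Lambda^*)(y)+e(y)^\top\!\int\kappa^\circ(\Lambda^*-\Lambda^\circ).$$

Finally, let $\hat\Lambda$ be the average of $\Lambda^*\circ\hat A$ over the $K_0$ cyclic permutations of the groups, and set $\hat F_e=1-\exp(-\hat\Lambda)$.

## 3. Main results

### 3.1. Asymptotics for the estimator $\hat F_e$

**THEOREM 3.1.** *Assume* (A1)–(A4) *and $s+\min(r,s)>d/2$. Then*

$$\hat F_e(y)-F_e(y)=n^{-1}\sum_{i=1}^n\varphi(X_i,Z_i,\Delta_i,y)+R_n(y),\qquad \sup_{y\le T}|R_n(y)|=o_P(n^{-1/2}). \tag{3.1}$$

*If $r>0$, this holds uniformly over $\mathcal P$. For every $r\ge0$, $\sup_{y\le T}|\hat F_e(y)-F_e(y)|=O_P(n^{-1/2})$ uniformly over $\mathcal P$.*

**COROLLARY 3.2.** *Under the assumptions of Theorem* 3.1*, $n^{1/2}(\hat F_e-F_e)$ converges weakly in $\ell^\infty(-\infty,T]$ to a centered Gaussian process with covariance $\mathbb E[\varphi(X,Z,\Delta,y)\varphi(X,Z,\Delta,y')]$.*

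**REMARK 3.1.** Under the assumptions of VKA, (2.3) is their influence function. Indeed, $S_e\xi$ is their $\xi_e$, and by Fubini's theorem the coordinates of our $\eta$ are their $\eta$ and $\zeta$. Substitute $h_{e1}(t\mid x)=\lambda(t)\bar H(t\mid x)$ in their $\gamma_1$ and $\gamma_2$. The terms containing $h_e(t\mid x)$ cancel, which leaves the coordinates of our $\gamma$.

**REMARK 3.2.** In their setting $d=1$, we may take $r=0$ and any $s>1/2$. Then $k=1$, so the error density needs one continuous derivative, as it does there. No smoothness of the design or of the censoring is needed. We ask slightly more of the left tail: they bound $t^2f_e'(t)$, while we bound $|t|^{1+\nu}f_e'(t)$ for some $\nu>1$. Our estimator differs from theirs, its tuning depends on $s$ and $r$, and it need not be monotone.

### 3.2. Necessity of the smoothness condition

**THEOREM 3.3.** *Let $\bar s=s+\min(r,s)\le d/2$. Suppose that $T_0$ exceeds the $\pi_1$-quantile of the logistic law standardized by* (2.1)*, and that $B$ is large enough. Then there is a $y_0\le T$ with the following properties.*

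(i) *If $\bar s<d/2$, then for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{P\in\mathcal P}P\big(|\tilde F(y_0)-F_e(y_0)|\ge cn^{-b}\big)\ge\frac14,\qquad b=\frac{(d+2)\bar s}{d+2(d+1)\bar s}<\frac12,$$

*where the infimum is over all estimators.*

(ii) *No estimator satisfies* (3.1) *at $y_0$ uniformly over $\mathcal P$, even when $\bar s=d/2$. This remains so if $\varphi$ is replaced by any uniformly bounded centered functions, which may depend on $n$ and $P$.*

*Both statements hold already in the subclass with uniform design, constant $\sigma$ and infinitely differentiable $F_e$.*

**REMARK 3.3.** For these classes and $r>0$, condition (1.2) is therefore necessary and sufficient for (3.1) to be attainable uniformly. For $r=0$, the uniform root-$n$ rate is attainable when $s>d/2$ and unattainable when $s<d/2$. We do not claim that the exponent $b$ is optimal. Nor do we decide whether the rate $n^{-1/2}$, without a representation, is attainable at $\bar s=d/2$.

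## 4. Some auxiliary results

In this section the assumptions of Theorem 3.1 are in force and $n$ is large. The letters $c$ and $K$ denote positive constants that depend only on $\mathcal P$ and the tuning choices. All order statements are uniform over $\mathcal P$ unless we say otherwise. Put $T'=T+1/(2B)$ and $T_0'=T_0+1/(2B)$. By (A4) and the chain rule, for $|u|\le c$ and $t\le T'$,

$$|\partial_u^\alpha\lambda_u(t)|\le Kw(t)\quad(|\alpha|\le k),\qquad |\partial_u^\alpha\Lambda_u(t)|\le K\quad(|\alpha|\le k+1). \tag{4.1}$$

**LEMMA 4.1.** *Let $\Gamma$ be right-continuous with $\delta=\sup_{t\le T_0}|\Gamma-\Lambda|\le c$. Then $\mathcal T(\Gamma)=A_u$, where*

$$\Big|u+\int\kappa\,(\Gamma-\Lambda)\Big|\le K\delta^2 .$$

*If $\Gamma$ is nondecreasing, then $\kappa_\Gamma$ vanishes outside $[-K,T_0]$ and $\sup|\kappa_\Gamma-\kappa|\le K\delta$.*

Treating the pilot fit as fixed, let $\bar H^\circ(t\mid x)=P(E^\circ\ge t\mid X=x)$, $\bar H^\circ(t)=P(E^\circ\ge t)$ and $\Sigma_Q(t)=\mathbb E\hat\Sigma_Q(t)$.

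**PROPOSITION 4.2.** *With probability tending to one, the following hold.*

(i) *$\sup_x(|m^\circ-m|+|\sigma^\circ-\sigma|)\le K\delta_n$, and inside each $h$-cell all derivatives of $m^\circ$ and $\sigma^\circ$ are bounded by $K$.*

(ii) *$\sup_{t\le T_0}|\Lambda^\circ-\Lambda|\le K\delta_n$.*

(iii) *For all $h$-cells $Q$ and all $t\le T_0'$, the eigenvalues of $\Sigma_Q(t)$ lie in $[c,K]$ and $\|\Omega_Q(t)-\Sigma_Q(t)^{-1}\|^2\le K\tau_n$.*

From now on we condition on the groups of Steps 1 and 2 and assume (i)–(iii). The error of the pilot fit is

$$u(x)=\big(m^\circ(x)-m(x),\ \sigma^\circ(x)-\sigma(x)\big)^\top/\sigma(x)=O(\delta_n).$$

We have $E=A_{u(X)}E^\circ$. Hence the pilot residual has conditional hazard $\lambda_{u(X)}$, its martingale is $M^\circ(t)=M(A_{u(X)}t)$, and $\bar H^\circ(t\mid x)=\bar H(A_{u(x)}t\mid x)$.

Let $\omega_n(t\mid x)=P(|E-t|\le K\delta_n(1+|t|)\mid X=x)$ and $\omega_n(t)=\mathbb E\,\omega_n(t\mid X)$. Then

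$$|\bar H^\circ(t\mid x)-\bar H(t\mid x)|\le\omega_n(t\mid x),\qquad |\bar H^\circ(t)-\bar H(A_{u(x)}t)|\le\omega_n(t),\qquad \int\omega_nw\le K\delta_n. \tag{4.2}$$

The last bound follows by integrating over $t$ first, since $(1+|t|)w(t)$ is bounded. It needs no continuity of the censoring distribution.

Define $u^j(x)$ by $A_{u^j(x)}=A_{u(x)}\circ A_j$, so that $u^j=\rho z_j+O(\delta_n)$. The index estimated in Step 4 is

$$v_j(x)=V(u^j(x)),\qquad V(u)=\int\kappa^\circ(\Lambda_u-\Lambda^\circ).$$

**LEMMA 4.3.** *The map $V$ has a zero $u^*=O(\delta_n)$. Uniformly in $x$, $v_0=O(\delta_n)$ and $v_j=\rho z_j+o(\rho)$. For $|u|\le K\rho$ and $t\le T'$,*

$$\lambda_u(t)=\sum_{|\alpha|\le k}l_\alpha(t)V(u)^\alpha+\operatorname{rem}(t,u),$$

*where $l_0=\lambda_{u^*}$, $|l_\alpha|\le Kw$, $|(l_\alpha)_{|\alpha|=1}-\dot\lambda|\le\chi_nw$, and*

$$|\operatorname{rem}(t,u)|\le\rho^k\chi_n(t)w(t),\qquad \Big|\int_{-\infty}^t\operatorname{rem}(y,u)\,dy\Big|\le K|V(u)|^{k+1}. \tag{4.3}$$

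*The functions $\chi_n$ are nonrandom, independent of $P$, uniformly bounded, and tend to zero pointwise.*

Let $\mu_{j\alpha}(t)=\mathbb E[v_j(X)^\alpha\mid E^\circ\ge A_jt]$ and $D_{j\alpha}=\hat\mu_{j\alpha}-\mu_{j\alpha}$, so that $D_{j0}=0$. Write $\|f\|_w^2=\int_{-\infty}^{T'}|f|^2w$. Let $\mathcal I'$ be the last group used for $\tilde\Lambda^{(1)}$.

**PROPOSITION 4.4.** (i) *$\|D_{j\alpha}\|_w$ is $O_P(n^{-1/2})$ if $|\alpha|=1$, and $o_P(n^{-1/2})$ if $|\alpha|=2$.*

(ii) *For each $P\in\mathcal P$, and uniformly if $r>0$,*

$$\Big\|(D_{0\alpha})_{|\alpha|=1}-\frac1{n_0}\sum_{i\in\mathcal I'}\frac{\bar H(\cdot\mid X_i)}{\bar H(\cdot)}\,\eta_i\Big\|_w=o_P(n^{-1/2}).$$

## 5. Proofs of main results

We use three standard facts.

(F1) Let $\|f\|_{BV}$ be the supremum norm plus the total variation. This norm is submultiplicative. Integration by parts gives $\sup_y|\int_{-\infty}^yff_1|\le\|f\|_{BV}\sup_y|\int_{-\infty}^yf_1|$ for integrable $f_1$.

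(F2) A locally square integrable martingale $W$ starting from zero satisfies Lenglart's inequality, $P(\sup|W|>x)\le b/x^2+P(\langle W\rangle>b)$. See Andersen, Borgan, Gill and Keiding (1993), Section II.5.

(F3) Consider classes of functions bounded by $K$ whose $L_2$-bracketing numbers at radius $x\le1$ are at most $Kx^{-K}$. The supremum of the empirical process over such classes is $O_P(1)$, and it is $o_P(1)$ if the largest second moment tends to zero. A fixed class of this kind is Donsker. See van der Vaart (1998), Lemma 19.36 and Theorem 19.5.

To apply (F3), let $\bar w(y)=\int_{-\infty}^yw$. On $y\le T'$, both $\xi(y)$ and $\xi(A_{u(X)}y)$ are differences of two bounded nondecreasing processes. The mean increments of these processes are at most $K$ times those of $\bar w$. The process $\gamma(y\mid X)^\top\eta$ is bounded and Lipschitz in $\bar w(y)$. A grid equally spaced in $\bar w$ thus gives polynomial bracketing numbers for all three processes, and for their differences and increments.

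**PROOF OF THEOREM 3.1.** Consider one assignment of the groups. Let $\mathcal I$ be the group of Step 5, and put $\bar H_n(t)=n_0^{-1}\sum_{i\in\mathcal I}I(E_i^\circ\ge t)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\bar H_n-\bar H^\circ|=O_P(n^{-1/2})$. By (A3)(ii) we may therefore work on the event that $\bar H_n(A_jT')\ge c$ for all $j$. Then

$$d\Lambda_n(A_jt)=dW_j(t)+\lambda_{nj}(t)\,dt,\qquad W_j(t)=\frac1{n_0}\sum_{i\in\mathcal I}\int_{-\infty}^{A_jt}\frac{dM_i^\circ}{\bar H_n},$$

where $\lambda_{nj}(t)$ is the average of $\lambda_{u^j(X_i)}(t)$ over the $i\in\mathcal I$ with $E_i^\circ\ge A_jt$.

Let $\bar\lambda_j(t)=\mathbb E[\lambda_{u^j(X)}(t)\mid E^\circ\ge A_jt]$. The quantity $\bar H_n(A_jt)(\lambda_{nj}-\bar\lambda_j)(t)$ is an average of centered i.i.d. variables bounded by $K\rho w(t)$. Hence $\int^{T'}|\lambda_{nj}-\bar\lambda_j|=O_P(\rho n^{-1/2})$. Since $\hat a$ is bounded, we obtain, uniformly in $y\le T'$,

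$$\Lambda^*(y)=\sum_j\int_{-\infty}^y\hat a_j\bar\lambda_j\,dt+\sum_j\int_{-\infty}^y\hat a_j\,dW_j+o_P(n^{-1/2}). \tag{5.1}$$

*The drift with population weights.* Let $\mathbf M(t)=(\rho^{-|\alpha|}\mu_{j\alpha}(t))$. The entries of $\mathbf M-\mathbf M_0$ are

$$\mathbb E\big[\bar H^\circ(A_jt\mid X)\{(v_j(X)/\rho)^\alpha-z_j^\alpha\}\big]\big/\bar H^\circ(A_jt).$$

The term in braces is $o(1)$ by Lemma 4.3, and the survival functions are monotone. Thus $\|\mathbf M-\mathbf M_0\|_{BV}=o(1)$ on $(-\infty,T']$. By a Neumann series, $a=\mathbf M^{-1}\iota$ exists and $\|a-\iota\|_{BV}=o(1)$.

Put $\operatorname{rem}_j(t)=\mathbb E[\operatorname{rem}(t,u^j(X))\mid E^\circ\ge A_jt]$. Lemma 4.3 gives

$$\bar\lambda_j=\sum_\alpha l_\alpha\mu_{j\alpha}+\operatorname{rem}_j. \tag{5.2}$$

Since $\sum_ja_j\mu_{j\alpha}=I(\alpha=0)$, it follows that $\sum_ja_j\bar\lambda_j=\lambda_{u^*}+\sum_ja_j\operatorname{rem}_j$. Apply (F1), for fixed $X$, to the function $a_j(t)\bar H^\circ(A_jt\mid X)/\bar H^\circ(A_jt)$. With (4.3) this yields

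$$\sup_{y\le T'}\Big|\int_{-\infty}^ya_j\operatorname{rem}_j\Big|\le K\|a_j\|_{BV}\sup_x|v_j(x)|^{k+1}=o(n^{-1/2}). \tag{5.3}$$

For $j=0$ we used $v_0=O(\delta_n)$. For $j\ne0$ we used $\|a_j\|_{BV}=o(1)$ and $v_j=O(\rho)$.

*The effect of estimating the weights.* Let $D$ be the array of all $D_{j\alpha}$. We have $\|\hat{\mathbf M}-\mathbf M\|\le K\rho^{-k}|D|$, so $|D|\ge c\rho^k$ outside $\mathcal G$. Therefore $|\hat a-a|\le K\rho^{-k}|D|$ on all of $(-\infty,T']$. Proposition 4.4(i) gives

$$\|\hat a-\iota\|_w=o_P(1),\qquad \|I_{\mathcal G^c}\|_w^2\le K\rho^{-2k}\|D\|_w^2=O_P(\rho^2). \tag{5.4}$$

Outside $\mathcal G$, the coordinates of $\hat a-a$ are $o(1)$ and sum to zero, while $|\bar\lambda_j-\lambda|\le K\rho w$. The integral of $|\sum_j(\hat a_j-a_j)\bar\lambda_j|$ over this set is thus $o_P(\rho^3)$. This is $o_P(n^{-1/2})$ because $k\le2$.

On $\mathcal G$ we have $\sum_j\hat a_j\hat\mu_{j\alpha}=I(\alpha=0)$, and (5.2) gives

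$$\sum_j(\hat a_j-a_j)\bar\lambda_j=-\sum_{1\le|\alpha|\le k}l_\alpha\sum_j\hat a_jD_{j\alpha}+\sum_j(\hat a_j-a_j)\operatorname{rem}_j .$$

The absolute integral of the last sum is at most $K\|D\|_w\|\chi_n\|_w=o_P(n^{-1/2})$. The terms with $|\alpha|=2$ are negligible by Proposition 4.4(i). In the remaining terms, (5.4) and the Cauchy–Schwarz inequality allow us to replace $\hat a$ by $\iota$, and to extend the integral from $\mathcal G$ to the whole range. Together with (5.3), this shows that

$$\sum_j\int_{-\infty}^y\hat a_j\bar\lambda_j=\Lambda_{u^*}(y)-\int_{-\infty}^y\dot\lambda^\top(D_{0\alpha})_{|\alpha|=1}+o_P(n^{-1/2}) \tag{5.5}$$

uniformly in $y\le T'$.

*The martingale terms.* The weights are independent of the group $\mathcal I$, so we may treat them as fixed. Each $W_j$ is a martingale in its own time scale. For $j\ne0$, the predictable variation of $\int\hat a_jdW_j$ is at most $Kn^{-1}\|\hat a_j\|_w^2=o_P(n^{-1})$. By (F2), these terms are $o_P(n^{-1/2})$ uniformly in $y$.

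For $j=0$, compare $\int^y\hat a_0\,dW_0$ with

$$\frac1{n_0}\sum_{i\in\mathcal I}\int_{-\infty}^y\frac{dM_i^\circ(t)}{\bar H(A_{u(X_i)}t)}=\frac1{n_0}\sum_{i\in\mathcal I}\xi_i(A_{u(X_i)}y).$$

By (4.2), the difference is a martingale with predictable variation at most

$$Kn^{-1}\big\{\|\hat a_0-1\|_w^2+\sup|\bar H_n-\bar H^\circ|^2+\|\omega_n\|_w^2\big\}=o_P(n^{-1}).$$

Moreover, $\xi(A_{u(X)}y)-\xi(y)$ is centered, with second moment at most $K\mathbb E|\Lambda_{u(X)}(y)-\Lambda(y)|\le K\delta_n$. By (F3), we may replace $A_{u(X_i)}y$ by $y$.

Now combine (5.1), (5.5) and Proposition 4.4(ii). With $\Theta=\Lambda^*-\Lambda_{u^*}$, uniformly in $y\le T'$,

$$\Theta(y)=U_n(y)+o_P(n^{-1/2}),\qquad U_n(y)=\frac1{n_0}\sum_{i\in\mathcal I}\xi_i(y)-\frac1{n_0}\sum_{i\in\mathcal I'}\gamma(y\mid X_i)^\top\eta_i. \tag{5.6}$$

This holds for each $P$, and uniformly if $r>0$. Using part (i) of that proposition in place of part (ii) shows that $\sup_{y\le T'}|\Theta|=O_P(n^{-1/2})$ uniformly for every $r\ge0$.

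*Standardization.* Write $A_*=A_{u^*}$. Since $V(u^*)=0$, we have $\int\kappa^\circ(\Lambda^*-\Lambda^\circ)=\int\kappa^\circ\Theta$. Apply (2.2) and Lemma 4.1 to $\Lambda^*\circ A_*^{-1}=\Lambda+\Theta\circ A_*^{-1}$. This gives

$$A_*\hat Ay=y+e(y)^\top\Big\{(1+u_2^*)\int\kappa^\circ\Theta-\int\kappa\,(\Theta\circ A_*^{-1})+O_P(n^{-1})\Big\}.$$

After a change of variable, the two integrals combine to $(1+u_2^*)\int(\kappa^\circ-\kappa\circ A_*)\Theta$. This is $O_P(\delta_nn^{-1/2})$, by Lemma 4.1 and because $\kappa$ is Lipschitz with compact support. By (4.1), uniformly in $y\le T$,

$$\Lambda^*(\hat Ay)=\Lambda(A_*\hat Ay)+\Theta(\hat Ay)=\Lambda(y)+\Theta(\hat Ay)+o_P(n^{-1/2}).$$

As $\hat AT\le T'$ with probability tending to one, this proves the uniform root-$n$ rate.

Next, $\sup_y|\bar w(\hat Ay)-\bar w(y)|=O_P(\delta_n)$. Hence (5.6), and (F3) applied to increments, give $\Theta(\hat Ay)=U_n(y)+o_P(n^{-1/2})$ uniformly in $y\le T$.

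Over the cyclic permutations, each group serves once as $\mathcal I$ and once as $\mathcal I'$. Fewer than $K_0$ observations are unused, and the summands are bounded. Therefore

$$\hat\Lambda(y)-\Lambda(y)=n^{-1}\sum_{i=1}^n\{\xi_i(y)-\gamma(y\mid X_i)^\top\eta_i\}+o_P(n^{-1/2}).$$

Expanding the exponential gives (3.1). □

**PROOF OF COROLLARY 3.2.** The functions $\xi(y)-\gamma(y\mid X)^\top\eta$, $y\le T$, are centered and form a Donsker class by (F3). Multiplication by $S_e$ is continuous on $\ell^\infty(-\infty,T]$. Now apply (3.1). □

**PROOF OF THEOREM 3.3.** In this proof, $f$, $S$, $\lambda$, $\Lambda$ and $\kappa$ belong to the standardized logistic law. We use that $|f'|+|f''|\le Kf$ and $\lambda'>0$, and that $\lambda$ and its derivatives are bounded and decay exponentially at $-\infty$. The design is uniform.

*Two families of laws.* Let $R\ge4$, $N=\lceil(nR)^{1/d}\rceil$ and, in this proof only, $h=1/(RN)$. Constants do not depend on $R$. Divide the cube into $N^d$ blocks $Q$ of side $1/N$. On each block choose a smooth function $0\le\phi_Q\le1$ that vanishes near the boundary, equals one at distance at least $h$ from it, and has derivatives of order $i$ of size $O(h^{-i})$. Let $\phi=\sum_Q\pm\phi_Q$, with independent fair signs. Put

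$$\theta=h^s,\qquad \vartheta=\tfrac12h^rI(r<s),\qquad \epsilon_n=\theta(\theta+\vartheta)\asymp h^{\bar s}.$$

Let $G_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,T-2]$ and to $1/4$ on $[T-1,\infty)$. Censoring mass not assigned below is placed at $+\infty$.

In the first family, $\varepsilon$ is logistic and

$$Y=\theta\phi(X)+\varepsilon,\qquad P(C\le t\mid X=x)=(1+\vartheta\phi(x))G_0(t).$$

Where $\phi(x)=z$, the conditional density of $(Z,\Delta)$ is

$$\mathsf p_z(t,1)=f(t-\theta z)\{1-(1+\vartheta z)G_0(t)\},\qquad \mathsf p_z(t,0)=S(t-\theta z)(1+\vartheta z)G_0'(t).$$

By Taylor's formula, $(\mathsf p_z+\mathsf p_{-z})/2=\mathsf p_0(1+O(\epsilon_n))$ uniformly in $t$ and $|z|\le1$.

Let $\bar{\mathsf p}=(\mathsf p_1+\mathsf p_{-1})/2$, and let $\bar H^\dagger$ be the survival function of $Z$ under $\bar{\mathsf p}$. Define $F^\dagger$ and $G^\dagger$ by their hazard rates $\bar{\mathsf p}(t,1)/\bar H^\dagger(t)$ and $\bar{\mathsf p}(t,0)/\bar H^\dagger(t)$. Then $(1-F^\dagger)(1-G^\dagger)=\bar H^\dagger$, and independent variables with these laws produce the density $\bar{\mathsf p}$. The cumulative hazard of $G_0$ is bounded. Hence the densities and survival functions of $G^\dagger$ and $F^\dagger$ are $1+O(\epsilon_n)$ times those of $G_0$ and the logistic law.

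In the second family, $Y\sim F^\dagger$ is independent of $X$, and

$$P(C\le t\mid X=x)=G^\dagger(t)+\vartheta\phi(x)G_0(t).$$

This is a subdistribution function for large $n$, since $\vartheta\le1/2$. The resulting conditional density $\mathsf q_z$ is affine in $z$, so $(\mathsf q_z+\mathsf q_{-z})/2=\bar{\mathsf p}$.

The hazard rate $\lambda^\dagger$ of $F^\dagger$ is a convex combination of $\lambda(t\mp\theta)$, with weights proportional to

$$S(t\mp\theta)\{1-(1\pm\vartheta)G_0(t)\}. \tag{5.7}$$

The weights have bounded derivatives of each order, so (A4) holds after standardization. The Hölder norm of order $s$ of $\theta\phi$ is bounded, and so is that of order $r$ of $\vartheta\phi$ when $r>0$. The derivatives of $G^\dagger$ are bounded, and $P(C=\infty\mid X)\ge1/2$. Thus, for large $B$ and $n$, both families lie in $\mathcal P$ for all choices of signs.

*Separation of the error distributions.* Suppose $r<s$, so that $\theta=o(\vartheta)$. The two normalized weights in (5.7) differ by $-\vartheta G_0/(1-G_0)+O(\theta)$. Hence, uniformly on $(-\infty,T+1]$,

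$$\Lambda^\dagger=\Lambda+\epsilon_n\Psi+o(\epsilon_n),\qquad \Psi(y)=\int_{-\infty}^y\frac{\lambda'G_0}{1-G_0}.$$

If $r\ge s$, then $1-F^\dagger$ is the average of $S(\cdot\mp\theta)$, and the same expansion holds with $\Psi=f'/(2S)$. By Lemma 4.1, the standardized cumulative hazard in the second family is

$$\Lambda^\dagger(\mathcal T(\Lambda^\dagger)(y))=\Lambda(y)+\epsilon_n\Big\{\Psi(y)-\lambda(y)e(y)^\top\!\int\kappa\Psi\Big\}+o(\epsilon_n).$$

The function $\Psi/\lambda$ is not affine on $(-\infty,T]$. In the first case it vanishes up to $T-2$ and is positive at $T$. In the second it equals $f'/(2f)$, which is bounded and not constant. So the term in braces is nonzero at some fixed $y_0\le T$, and the values of $F_e(y_0)$ in the two families differ by at least $c\epsilon_n$.

*Distance between the mixtures.* Average the law of the sample over the signs in each family. Given the design, the blocks are independent. Split $\mathsf p_z$ and $\mathsf q_z$ into their even and odd parts in $z$. The formulas above show that:

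- both densities lie between $c\,\mathsf p_0$ and $K\mathsf p_0$;
- the even parts are $\mathsf p_0(1+O(\epsilon_n))$, and they coincide at $z=1$;
- the odd parts are $O(\theta+\vartheta)\mathsf p_0$, and they differ by $O(\theta)\mathsf p_0$.

Consider a block with $l$ design points. Its mixture density is the sum of those products of even and odd parts that contain an even number of odd factors. Replace the factors one at a time. An even factor costs $O(\epsilon_n)$. An odd factor costs $O(\theta)$, and it is accompanied by another odd factor of size $O(\theta+\vartheta)$. So the two densities differ by at most $K^l\epsilon_n\prod\mathsf p_0$.

The squared Hellinger distance in the block is therefore at most $K^l\epsilon_n^2$. It is zero if $l=0$, or if $l=1$ and $\phi_Q=1$ at the design point. The part of the cube where $|\phi|<1$ has volume at most $2d/R$. Sum over the blocks, average over the design and use $n/N^d\le1/R$. The total variation distance between the mixtures then satisfies

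$$\mathrm{TV}^2\le K\epsilon_n^2\Big\{\frac nR+N^d\sum_{l\ge2}\frac{(Kn/N^d)^l}{l!}\Big\}\le\frac{Kn\epsilon_n^2}R,\qquad n\epsilon_n^2\asymp n^{1-2\bar s/d}R^{-2\bar s(d+1)/d}. \tag{5.8}$$

*Conclusion.* Let $\bar s<d/2$, and take $R=K_1n^{(d-2\bar s)/(d+2\bar s(d+1))}$ with $K_1$ large. Then $\mathrm{TV}\le1/2$ and $\epsilon_n\asymp n^{-b}$. Any estimator defines a test that selects the nearer of the two values of $F_e(y_0)$. One of the two error probabilities of this test is at least $1/4$. This proves (i), and also (ii) for $\bar s<d/2$.

Let $\bar s=d/2$. Keep $R$ fixed and put $t_R=R^{-(d+1)/2}$. The separation is at least $ct_Rn^{-1/2}$, and (5.8) gives $\mathrm{TV}\le Kt_RR^{-1/2}$. Suppose that an estimator had a uniform representation with bounded centered summands. By the central limit theorem for bounded triangular arrays, each error probability of the same test would be at most $\Phi(-ct_R)+o(1)$, where $\Phi$ is the standard normal distribution function. Hence

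$$Kt_RR^{-1/2}\ge1-2\Phi(-ct_R)\ge c't_R ,$$

with $c'>0$ independent of $R$. This fails for large $R$. □

## APPENDIX A

### The pilot estimators and the index

**PROOF OF LEMMA 4.1.** By (A3)(i) and (A4), $F_\Gamma<\pi_0$ on $(-\infty,-K]$ and $F_\Gamma(T_0)>\pi_1$. Together with the Lipschitz property of $J$, this gives the claims on $\kappa_\Gamma$. It also gives $-K\le t_1\le T_0$.

Since $F_\Gamma(t_1)\ge\pi_1$ and $F_e$ is monotone, $F_\Gamma\ge\pi_1-K\delta$ on $[t_1,T_0]$. As $J(\pi_1)=0$, we have $1-\mathcal J(F_\Gamma)\le K\delta^2$ there. So we may replace $t_1$ by $T_0$ in $I_i(\Gamma)$, at a cost $O(\delta^2)$. Taylor's formula now yields

$$I_i(\Gamma)-I_i(\Lambda)=-\int it^{i-1}J(F_e)S_e\,(\Gamma-\Lambda)\,dt+O(\delta^2).$$

The result follows from $I_1(\Lambda)=0$ and $I_2(\Lambda)=1$. □

**PROOF OF PROPOSITION 4.2.** Consider $n'$ independent censored observations, where $n'/\log n\to\infty$. Suppose that their hazards are $\lambda_{u_i}$ with $|u_i|\le\delta\le c$, and that each is at risk at $T_0$ with probability at least $1/B$. We claim that their Nelson–Aalen estimator $\Gamma$ satisfies

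$$\sup_{t\le T_0}|\Gamma-\Lambda|\le K\{\delta+(\log n/n')^{1/2}\} \tag{A.1}$$

with probability $1-O(n^{-2})$.

With this probability, at least $cn'$ subjects are at risk at $T_0$. The compensator of $\Gamma$ then integrates an average of the $\lambda_{u_i}$, so it is within $K\delta$ of $\Lambda$ by (4.1). Stop the martingale part when fewer than $cn'$ subjects remain. Its jumps and its predictable variation are then at most $K/n'$. A martingale with jumps at most $b_1$ and predictable variation at most $b_2$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2b_1x+2b_2)\}$ [van de Geer (1995), Lemma 2.1]. This proves (A.1).

(i) We show by induction that the error of $(m_l,\sigma_l)$ is $O(g_l^s)$, that its gradient is $O(g_l^{s-1})$ when $s>1$, and that the fits have bounded derivatives in each cell. This is clear for $l=0$.

Let $u(x)$ now denote the standardized error of fit $l-1$. It is bounded, and $1+u_2(x)\ge c$. On a $g$-cell it oscillates by at most $Kg_{l-1}^{s-1}g$ if $s>1$, and by at most $Kg^s$ if $s\le1$. In both cases the bound is $O(g_l^s)$.

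Fix a node $x$ and apply $A_{u(x)}$ to the residuals used at that node. Given the design, their cumulative hazards become $\Lambda\circ A_{u(X_i)}\circ A_{u(x)}^{-1}=\Lambda_{u_i}$, with $|u_i|\le Kg_l^s$. By (A1), there are at least $cng^d$ of them with probability $1-O(n^{-2})$. Also $(\log n/(ng^d))^{1/2}\asymp g^s$. By (A.1), Lemma 4.1 and (2.2), the new values at $x$ have error $O(g_l^s)$. A union bound covers the $O(n)$ nodes.

On a $g_l$-cell, compare the interpolant with the Taylor polynomial of $m$ or $\sigma$. Their difference is $O(g_l^s)$ at the nodes. By equivalence of norms on polynomials, its derivatives of order $i\le\ell$ are $O(g_l^{s-i})$ on the cell. This completes the induction.

(ii) Apply (A.1) with $n'=n_0$ and $\delta=K\delta_n$.

(iii) For $t\le T_0'$ we have $\bar H^\circ(t\mid x)\ge1/B$, so the eigenvalue bounds follow from (A1). Each entry of $\hat\Sigma_Q(t)$ is a sum of independent terms bounded by $K/(nh^d)$, with total variance at most $K/(nh^d)$. Bernstein's inequality bounds its deviation by $K\tau_n^{1/2}$ with probability $1-O(n^{-3})$.

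Apply this bound to all cells and to $O(n)$ quantiles of $E^\circ$, including one-sided limits. Choose the quantiles so that the open intervals between them have probability at most $1/n$. The entries are monotone in $t$, and their means change by at most $1/(nh^d)$ over such an interval. The bound therefore holds for all $t$, and inversion gives (iii). □

**PROOF OF LEMMA 4.3.** By (4.1), $V$ has bounded derivatives up to order $k+1$ near zero. Condition (2.1) gives

$$\int\kappa\,\lambda\,e^\top dt=\int J(F_e)\,ee^\top dF_e=\mathrm{Id}.$$

Hence $V(0)=O(\delta_n)$ and $\partial V(0)=\mathrm{Id}+O(\delta_n)$. It follows that $V(u)=u+O(\delta_n+|u|^2)$, which gives the claims on $v_j$. By the inverse function theorem, $V$ has a local inverse on a fixed ball around zero, with bounded derivatives up to order $k+1$. Put $u^*=V^{-1}(0)$.

Let the $l_\alpha(t)$ be the Taylor coefficients of $v\mapsto\lambda_{V^{-1}(v)}(t)$ at zero. The derivatives of this map up to order $k$ are bounded by $Kw(t)$. By (A4), for each fixed $t$ they are equicontinuous in $v$ over $\mathcal P$. Together with $u^*=O(\delta_n)$ and $\partial V^{-1}(0)=\mathrm{Id}+O(\delta_n)$, this gives the bounds involving $\chi_n$.

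By dominated convergence, $\int^t\operatorname{rem}$ is the remainder of the Taylor expansion of order $k$ of $v\mapsto\Lambda_{V^{-1}(v)}(t)$. This map has bounded derivatives of order $k+1$, which proves the second bound in (4.3). □

## APPENDIX B

### Results needed for Proposition 4.4

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2(P_X)$. For $y\le T_0'$, let $\Pi_y$ be the orthogonal projection in $L_2(\bar H^\circ(y\mid x)P_X(dx))$ onto the functions that are polynomial on each $h$-cell:

$$(\Pi_yf)(x)=p(x)^\top\Sigma_Q(y)^{-1}h^{-d}\int_Qp\,f\,\bar H^\circ(y\mid\cdot)\,dP_X,\qquad x\in Q. \tag{B.1}$$

These operators are uniformly bounded, both in supremum norm and in $L_2(P_X)$.

Put $\psi_j(y)=\int_{A_j^{-1}y}^\infty\kappa^\circ$. It vanishes for $y>T_0'$, and $\|\psi_j\|_{BV}\le K$. By Fubini's theorem, $\tilde v_j^{(i)}=v_j+b_j+\zeta_j^{(i)}$, where

$$b_j=\int\psi_j(y)\,(\Pi_y-\mathrm{Id})\lambda_{u(\cdot)}(y)\,dy,\qquad \zeta_j^{(i)}=\int\psi_j(y)\{d\tilde\Lambda^{(i)}(y\mid\cdot)-\Pi_y\lambda_{u(\cdot)}(y)\,dy\}.$$

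The first lemma treats the bias $b_j$. It is the step at which the two smoothness orders add.

**LEMMA B.1.** *We have $\sup_x|b_j|\le K(h^s+\delta_n^{k+1})$. Let $t\le T'$, and let $f$ be $\bar H^\circ(A_jt\mid\cdot)$ or its product with a coordinate of $v_j$. Then*

$$|\langle f,b_j\rangle|\le K\{(1+|t|)^{\bar r}h^{s+\bar r}+\delta_n^{k+1}\}.$$

**PROOF.** Write $\lambda_u(y)=\mathcal Q_y(u)+\operatorname{rem}^0(y,u)$, where $\mathcal Q_y$ is the Taylor polynomial of order $k$ at $u=0$. By (4.1), the indefinite integral in $y$ of $\operatorname{rem}^0(y,u(x))$ is $O(\delta_n^{k+1})$.

The entries of $\Sigma_Q$ are monotone and its inverse is bounded. Thus $\psi_j$, $\Sigma_Q^{-1}$ and $\bar H^\circ(\cdot\mid x)$ all have bounded $BV$ norms. By (B.1) and (F1), $\operatorname{rem}^0$ contributes $O(\delta_n^{k+1})$ to $b_j$, uniformly in $x$.

On each $h$-cell, $u(\cdot)$ has a bounded Hölder norm of order $s$. The coefficients of $\mathcal Q_y$ are $O(w(y))$. Therefore

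$$\sup_x|(\Pi_y-\mathrm{Id})\mathcal Q_y(u(\cdot))|\le Kh^sw(y), \tag{B.2}$$

which proves the first claim.

Next, $\bar H^\circ(y\mid x)=\exp\{-\Lambda_{u(x)}(y)\}\,\bar G(m^\circ(x)+\sigma^\circ(x)y\mid x)$. So $f/\bar H^\circ(y\mid\cdot)$ is a product of two factors.

The first factor is a function of $u(x)$ with bounded derivatives up to order $k+1$. Up to $O(\delta_n^{k+1})$ it is a polynomial in $u(x)$, and this polynomial has a bounded Hölder norm of order $\bar r\le s$ on each cell.

The second factor is a ratio of two values of $\bar G$, with denominator at least $1/B$. If $r>0$, then (A2)(ii) and Proposition 4.2(i) bound its Hölder norm of order $\bar r$ on each cell, as a function of $(1+|t|+|y|)x$.

Taylor's formula now gives

$$\sup_x\big|(\Pi_y-\mathrm{Id})\{f/\bar H^\circ(y\mid\cdot)\}\big|\le K\{(1+|t|+|y|)^{\bar r}h^{\bar r}+\delta_n^{k+1}\}. \tag{B.3}$$

For $r=0$, (B.3) holds simply because the ratio is bounded.

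The function in (B.2) is orthogonal to the range of $\Pi_y$ under the weight $\bar H^\circ(y\mid\cdot)$. Hence $|\langle f,(\Pi_y-\mathrm{Id})\mathcal Q_y(u(\cdot))\rangle|$ is at most the product of the bounds (B.2) and (B.3). Integration over $y$ finishes the proof. □

**LEMMA B.2.** *For every fixed $f\in L_2(P_X)$,*

$$\mathbb E|\langle f,\zeta_j^{(i)}\rangle|^2\le K\|f\|_2^2/n,\qquad \sup_x\mathbb E|\zeta_j^{(i)}(x)|^2\le K\tau_n .$$

*Moreover, $\langle f,\zeta_j^{(1)}\rangle$ differs from*

$$\frac1{n_0}\sum_{i\in\mathcal I'}\int\psi_j(y)\,\Pi_y\{f/\bar H^\circ(y\mid\cdot)\}(X_i)\,dM_i^\circ(y) \tag{B.4}$$

*by a term with second moment $o(n^{-1})\|f\|_2^2$, uniformly in $f$.*

**PROOF.** On a cell $Q$, write $\Pi_y\lambda_{u(\cdot)}(y)=p^\top\beta(y)$, so that $|\beta|\le Kw$. We omit the index $Q$. Put $U_l=\mathrm{Id}-\Omega\hat\Sigma_l$ and

$$d\Xi_l=d\hat N_l-\hat\Sigma_l\beta\,dy=\frac1{n_0h^d}\sum_{X_i\in Q}p(X_i)\Big[dM_i^\circ+I(E_i^\circ\ge y)\{\lambda_{u(X_i)}-p(X_i)^\top\beta\}\,dy\Big],$$

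where the sum is over the $l$th group of Step 3. The contribution of each observation has mean zero, by the definition of $\Pi_y$. The recursion (2.5) reads

$$d\hat\beta_l-\beta\,dy=U_l(d\hat\beta_{l-1}-\beta\,dy)+\Omega\,d\Xi_l .$$

Iterating it gives

$$d\hat\beta_L-\beta\,dy=\sum_{l=1}^LU_L\cdots U_{l+1}\,\Omega\,d\Xi_l-U_L\cdots U_1\,\beta\,dy. \tag{B.5}$$

By Proposition 4.2(iii) and a variance calculation, $\mathbb E\|U_l(y)\|^2\le K\tau_n$. The $U_l$ come from independent groups. So the last term of (B.5) contributes a second moment of at most $K\tau_n^L\|f\|_2^2$, which is $o(n^{-1})\|f\|_2^2$ by (2.4).

Let $f_Q=h^{-d}\int_Qfp\,dP_X$, so that $\sum_Qh^d|f_Q|^2\le K\|f\|_2^2$. Given the groups after the $l$th, the $l$th term of (B.5) contributes to $\langle f,\zeta_j\rangle$ an average of $n_0$ centered i.i.d. variables. Each variable involves only the cell that contains its covariate. Use the martingale isometry for the $dM^\circ$ part and the Cauchy–Schwarz inequality for the $dy$ part. The second moment is then at most

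$$\frac Kn\sum_Qh^d|f_Q|^2\int_{-\infty}^{T_0'}\mathbb E\|U_L\cdots U_{l+1}\|^2\,w\,dy\le\frac Kn\,\tau_n^{L-l}\|f\|_2^2 .$$

This proves the first bound, and shows that only $l=L$ matters.

In that term, $|\lambda_{u(x)}-p(x)^\top\beta|\le K\delta_nw$, because $\Pi_y$ reproduces constants. Drop the $dy$ part and replace $\Omega$ by $\Sigma^{-1}$. By the same calculation, the error has second moment at most $K(\delta_n^2+\tau_n)\|f\|_2^2/n$. By (B.1), what remains is (B.4).

Finally, $\zeta_j$ is polynomial on each cell. Hence $\zeta_j(x)=\langle f_x,\zeta_j\rangle$ for a reproducing kernel $f_x$ with $\|f_x\|_2^2\le Kh^{-d}$. This gives the pointwise bound. □

**PROOF OF PROPOSITION 4.4.** (i) Fix $j$ and $\alpha\ne0$, and let $f_t=\bar H^\circ(A_jt\mid\cdot)$. Write $\hat\mu_{j\alpha}(t)$ as a ratio of two averages over the whole group of Step 4. Given Step 3, the numerator has mean $\langle f_t,\tilde v_j^{[\alpha]}\rangle$ and variance at most $\|\tilde v_j^{[\alpha]}\|_2^2/n_0$. By the two lemmas and the independence of the copies,

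$$\mathbb E\|\tilde v_j^{[\alpha]}\|_2^2\le K(\rho^2+\tau_n)^{|\alpha|}=o(1).$$

The denominator is $\bar H^\circ(A_jt)+O_P(n^{-1/2})$ uniformly in $t$, and $|\mu_{j\alpha}|\le K\rho$. Hence, up to a term whose $\|\cdot\|_w$ norm is $o_P(n^{-1/2})$,

$$D_{j\alpha}(t)=(1+o_P(1))\,\frac{\langle f_t,\tilde v_j^{[\alpha]}-v_j^\alpha\rangle}{\bar H^\circ(A_jt)}, \tag{B.6}$$

where the $o_P(1)$ is uniform in $t\le T'$.

Since $\nu>1+2\bar r$, the bound in Lemma B.1 has $\|\cdot\|_w$ norm $o(n^{-1/2})$ by (2.4). The case $|\alpha|=1$ now follows from Lemmas B.1 and B.2 and Fubini's theorem.

For $|\alpha|=2$, omit $j$ and let $a,a'$ be the two coordinates in the monomial. Then

$$\tilde v_a^{(1)}\tilde v_{a'}^{(2)}-v_av_{a'}=(v_ab_{a'}+b_av_{a'}+b_ab_{a'})+(v_a+b_a)\zeta_{a'}^{(2)}+\tilde v_{a'}^{(2)}\zeta_a^{(1)} .$$

The first bracket contributes $o(n^{-1/2})$, by Lemma B.1 and $h^{2s}\le h^{s+\bar r}$. Apply Lemma B.2 to the other two terms, conditioning on the second copy for the last one. Their contributions have second moments at most $K(\rho^2+\tau_n)/n=o(n^{-1})$.

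(ii) Let $\phi_{t,y}=\bar H^\circ(t\mid\cdot)/\bar H^\circ(y\mid\cdot)$. By (B.6) and the two lemmas, $(D_{0\alpha}(t))_{|\alpha|=1}$ may be replaced by

$$\frac1{n_0\bar H^\circ(t)}\sum_{i\in\mathcal I'}\int\psi_0(y)\,(\Pi_y\phi_{t,y})(X_i)\,dM_i^\circ(y).$$

A change of variable gives

$$\eta_i=\int\frac{\psi(A_{u(X_i)}y)}{\bar H^\circ(y\mid X_i)}\,dM_i^\circ(y),$$

and $|\psi_0(y)-\psi(A_{u(x)}y)|\le K\delta_n$. By the martingale isometry and (4.2), the expected squared $\|\cdot\|_w$ distance from the average in the statement is at most

$$\frac Kn\Big\{\delta_n+\int_{-\infty}^{T'}\!\int_{-\infty}^{T_0'}\|(\Pi_y-\mathrm{Id})\phi_{t,y}\|_2^2\,w(y)w(t)\,dy\,dt\Big\}.$$

If $r>0$, the double integral tends to zero uniformly, by (B.3).

If $r=0$, fix $P$. By (4.2), at a cost $O(\delta_n)$ and a constant factor, we may replace $\phi_{t,y}$ by $\bar H(t\mid\cdot)/\bar H(y\mid\cdot)$. This bounded function does not depend on $n$. Its $L_2(P_X)$ distance from the functions that are constant on $h$-cells tends to zero. The operators $\Pi_y$ reproduce such functions and are uniformly bounded. Dominated convergence completes the proof. □

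## REFERENCES

AKRITAS, M. G. and VAN KEILEGOM, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.* **28** 549–567.

ANDERSEN, P. K., BORGAN, Ø., GILL, R. D. and KEIDING, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

CHOWN, J., HEUCHENNE, C. and VAN KEILEGOM, I. (2020). The nonparametric location-scale mixture cure model. *TEST* **29** 1008–1028.

COOK, J. R. and STEFANSKI, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* **89** 1314–1328.

HEUCHENNE, C. and VAN KEILEGOM, I. (2010). Estimation in nonparametric location-scale regression models with censored data. *Ann. Inst. Statist. Math.* **62** 439–463.

LI, G. and DOSS, H. (1995). An approach to nonparametric regression for life history data using local linear fitting. *Ann. Statist.* **23** 787–823.

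LIU, L., MUKHERJEE, R., NEWEY, W. K. and ROBINS, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

MÜLLER, U. U., SCHICK, A. and WEFELMEYER, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. *Statist. Probab. Lett.* **79** 957–964.

NEUMEYER, N. and VAN KEILEGOM, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. *J. Multivariate Anal.* **101** 1067–1078.

NEWEY, W. K. and ROBINS, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

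SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

VAN DE GEER, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VAN KEILEGOM, I. and AKRITAS, M. G. (1999). Transfer of tail information in censored regression models. *Ann. Statist.* **27** 1745–1784.
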